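# A generally convergent rational iteration with auxiliary variables that solves random polynomial systems in average polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the global convergence and the cost of purely iterative methods for $n$ complex polynomial equations in $n$ unknowns. For every list of degrees we construct a parametric family of rational maps in $3n+11$ complex variables. One step costs $O(N^2)$ arithmetic operations, where $N$ is the number of coefficients, and uses no conjugation, comparison or random choice. For almost every value of the parameters, the output converges to a solution on an open set of systems and starting points of full measure. Suppose that the parameters are drawn once at random and that the system is Gaussian. Then, from almost every starting point, the expected number of steps after which all outputs are approximate zeros is polynomial in $N$, plus a term depending on the starting point. Thus the randomized form of Smale's 17th problem can be solved by iterating one fixed rational map. The main tool is a rational map in two variables that emits pulses at doubling intervals from almost every initial state. All costs refer to exact arithmetic.

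**Keywords** General convergence · Purely iterative methods · Convergence ball · Complex dynamics · Polynomial systems · Average complexity

**Mathematics Subject Classification** 65H10 · 65H20 · 65Y20 · 37F10

## 1 Introduction

Many problems in science and engineering lead to an equation

$$F(x)=0, \tag{1}$$

where $F$ is a differentiable operator between Banach spaces. Such equations are nearly always solved by iteration, and a local convergence theorem gives a ball around the solution in which the iteration succeeds.

Maroju, Magreñán, Sarría and Kumar [1] obtained such balls, under a Lipschitz condition on $F'$, for two three-step families that depend on a parameter $\theta$. They also examined the dynamics of one family on quadratic polynomials, found parameters with regions of non-convergence, and left higher degrees for future work. Two questions lie behind studies of this kind. Is there a formula that converges from almost every starting point? If so, how many steps does it need to reach a convergence ball?

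The first question goes back to Smale [2]. A *purely iterative method* is the iteration of a rational map that depends rationally on the coefficients of the equation. It is *generally convergent* if it finds a solution for an open set of equations and starting points of full measure. McMullen [3] proved that no such method exists in one complex variable for degrees at least four. The obstruction disappears if one allows complex conjugation [4] or a new random choice at each step [5].

The Weierstrass and Ehrlich–Aberth methods use several variables, but they are not generally convergent either [6, 7], and it is asked in [6] whether McMullen's theorem extends to several variables. If the number of variables is unrestricted, one can apply the power method in the quotient algebra of the system. Its dimension is the Bézout number, which is exponential in $n$.

The second question leads to Smale's 17th problem [8], which asks for an approximate zero of a random complex system in average polynomial time. Beltrán and Pardo [9] gave a randomized solution and Bürgisser and Cucker [10] a smoothed analysis. Lairez gave a deterministic solution [11] and a nearly optimal randomized one [12]. These algorithms start from a prepared state, compute Hermitian norms and branch on the results. To our knowledge, no generally convergent rational iteration with polynomial average cost was known for systems.

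We construct one by turning the parameter $\theta$ into a dynamical quantity. For $y=(e,w)\in\mathbb C^2$ put

$$Q(y)=\Big(e^2-2,\ 16+\frac{w^4}{1+(w/e)^{12}}\Big),\qquad s(y)=\frac{w^2}{w^2+e^3}. \tag{2}$$

We consider the method defined for $k=0,1,2,\dots$ by

$$\begin{cases}
\theta_k=\sum_{t=0}^{q-1}s\big(Q^t(y_k)\big),\qquad y_{k+1}=Q^q(y_k),\\[2pt]
i_{k+1}=(1-\theta_k)(i_k+1),\\
v_{k+1}=(1-\theta_k)P(v_k)+\theta_kI(i_k),\\
x_{k+1}=(1-\theta_k)x_k+\theta_kO(v_k).
\end{cases}\tag{3}$$

Here $i_k\in\mathbb C$, $v_k\in\mathbb C^{2n+7}$, and $x_k\in\mathbb C^{n+1}$ is the output in homogeneous coordinates. The integer $q$ and the polynomial maps $P,I,O$ are given in Sect. 4. These maps depend polynomially on $F$ and on a parameter vector $\omega$, which is drawn once, independently of $F$. Writing $N$ for the number of coefficients of $F$, we prove the following.

- For almost every $\omega$, the output $x_k$ converges superlinearly to a zero of $F$ on an open set of systems and starting points of full measure (Theorem 3).
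- Let $F$ be Gaussian for the Bombieri–Weyl norm, with variance $\sigma^2\le1$ and mean of norm at most $\sqrt N$. From almost every starting point, the mean over $F$ and $\omega$ of the number of steps after which all outputs are approximate zeros is $O(N^{12}\sigma^{-4})$, plus a term that depends only on the starting point (Theorem 4).

The method uses auxiliary variables, and only its output converges. It is analyzed in exact arithmetic, and its cost bound is larger than those of the adaptive algorithms. What it shows is that conjugation, branching and initialization can all be removed at polynomial cost.

Several ingredients come from earlier work. Homotopy with equal steps was analyzed by Shub and Smale [13]. The random initial pairs are those of [9], and Lemma 6 follows the approach of [10]. Restarting with growing time budgets is classical [14], and clocks that switch between two formulas are used in analog computation [15], with prescribed initial data. The second component of $Q$ is modelled on McMullen's examples with a Cantor set of circles [16]. The new ingredients are a rational clock that synchronizes itself and a polynomial formula that chooses between two paths without a test.

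The paper is organized as follows. Section 2 treats the local convergence of the corrector, and Sect. 3 the real and complex dynamics of the parameter. General convergence is proved in Sect. 4 and the average cost is estimated in Sect. 5. Section 6 contains examples, and Sect. 7 the conclusions.

## 2 Local convergence of the corrector

Let $\mathcal H$ be the space of systems $f=(f_1,\dots,f_n)$ of homogeneous polynomials on $\mathbb C^{n+1}$ of degrees $d_1,\dots,d_n\ge1$. Put

$$N=\dim\mathcal H,\qquad d=\max d_i,\qquad D=\prod d_i,\qquad p=1+\sum(d_i-1).$$

Then $n(n+1)\le N$, $p\le nd\le N$ and $D\le2^N$. Zeros are points of $\mathbb P^n$, represented by unit vectors, and $\operatorname{dist}$ is the angle between complex lines.

We use the Bombieri–Weyl norm $\|f\|^2=\sum\|f_i\|^2$, where $\|f_i\|$ is the Euclidean norm of the symmetric tensor of $f_i$. It is unitarily invariant, and the Cauchy–Schwarz inequality gives

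$$\|f^{(k)}(z)\|\le d^k\|f\|\max(1,\|z\|)^d,\qquad k=0,1,2. \tag{4}$$

Hence, if $\|f\|\le B$, then $f'$ is Lipschitz on the ball $\|z\|\le1+1/d$ with constant $M=3d^2B$.

At a zero $\xi$ we have $f'(\xi)\xi=0$. The zero is *simple* if $A=f'(\xi)|_{\xi^\perp}$ is invertible, and we then write

$$m=m(f,\xi)=\|A^{-1}\|,\qquad \mu(f,\xi)=\|f\|\,\big\|A^{-1}\operatorname{diag}(\sqrt{d_i})\big\|.$$

By (4), $m\ge1/(dB)$, so $Mm\ge3d$. The condition number satisfies $1\le\mu\le\sqrt d\,\|f\|m$.

We recall from [17, Ch. 14] that $x$ is an *approximate zero* whenever $d^{3/2}\mu(f,\xi)\tan\operatorname{dist}(x,\xi)\le3-\sqrt7$. This means that the projective Newton method started at $x$ converges quadratically from the first step.

**Lemma 1** *Let $\|f\|,\|\tilde f\|\le B$, let $\xi$ be a simple zero of $f$, and suppose that $\epsilon=\|\tilde f-f\|\le1/(20Mm^2)$. Then $\xi$ continues as a simple zero along the segment from $f$ to $\tilde f$. Its endpoint $\tilde\xi$ satisfies $\operatorname{dist}(\xi,\tilde\xi)\le2m\epsilon$ and $m(\tilde f,\tilde\xi)\le2m$.*

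*Proof* Consider $h\mapsto h-A^{-1}\tilde f(\xi+h)$ on the ball $\|h\|\le1/(10Mm)$ of $\xi^\perp$. Its derivative has norm at most
$$m(M\|h\|+d\epsilon)\le\tfrac1{10}+\tfrac1{60}<\tfrac18 .$$
It moves the origin by at most $m\epsilon$, which is at most half the radius. So it has a unique fixed point $h$, with $\|h\|\le2m\epsilon$. The same holds for every system on the segment, and $h$ varies continuously.

The $n$th singular value of $\tilde f'(\xi+h)$ is at least $7/(8m)$. Normalizing $\xi+h$ divides row $i$ by $\|\xi+h\|^{d_i-1}\le1.1$, which gives the last bound. □

Let $\ell$ be a linear form of norm one. Let $J(z)$ be the square matrix obtained by appending the row $\ell$ to $f'(z)$. The corrector is Newton's method in the chart defined by $\ell$, with its denominator cleared:

$$\Phi_f(z)=\det J(z)\,z-\operatorname{adj}J(z)\binom{f(z)}0 .$$

It is a polynomial map, homogeneous of degree $p$ in $z$ and of degree $n$ in $f$.

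**Lemma 2** *Let $\|f\|\le B$, let $\xi$ be a simple zero with $\delta=|\ell(\xi)|>0$, and put $\Gamma=Mm/\delta$. If $\operatorname{dist}(z,\xi)\le1/(20\Gamma)$, then*

$$\operatorname{dist}(\Phi_f(z),\xi)\le5\Gamma\operatorname{dist}(z,\xi)^2,\qquad \|\Phi_f(z)\|\ge\tfrac\delta2(4m)^{-n}\|z\|^p .$$

*Proof* Rescale so that $z=\xi+h$ with $h\perp\xi$. Then $\|h\|\le1.1\operatorname{dist}(z,\xi)$, $a:=\Gamma\|h\|\le1/18$ and $\|h\|\le\delta/(54d)$.

For $u\in\xi^\perp$ put $\pi u=u-\xi\,\ell(u)/\ell(\xi)$. The map $\pi$ parametrizes $\ker\ell$, has norm at most $2/\delta$, and satisfies $f'(\xi)\pi=A$. With $\tilde A=f'(z)\pi$, the Lipschitz condition gives

$$\|A^{-1}(\tilde A-A)\|\le2a,\qquad \|A^{-1}(f(z)-Ah)\|\le\tfrac12a\|h\|.$$

By the Banach lemma, $u=\tilde A^{-1}f(z)$ exists, and
$$\|u-h\|\le\frac{2.5\,a}{1-2a}\|h\|\le3a\|h\|.$$

The Newton iterate is
$$z-\pi u=\Big(1+\frac{\ell(u)}{\ell(\xi)}\Big)\xi+(h-u),\qquad \Big|\frac{\ell(u)}{\ell(\xi)}\Big|\le\frac{2\|h\|}{\delta}\le\frac1{27}.$$
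Its angle with $\xi$ is at most $3.2\,\Gamma\|h\|^2$, which proves the first bound.

For the second, note that $\Phi_f(z)=\det J(z)(z-\pi u)$ and $|\det J(z)|=\delta|\det\tilde A|\ge\delta(2m)^{-n}$. Also $\|z-\pi u\|\ge1/2$ and $\|z\|^p\le2^n$. □

We now follow a homotopy with prescribed steps. Suppose that $f_t=(1-t)g+tF$ has only simple zeros for $0\le t\le1$. Let $\xi(t)$ be the path of zeros starting at a zero $\zeta$ of $g$. Three scalars evolve by

$$(L,\beta,\alpha)\mapsto(L,\beta-1,\alpha\beta)$$

and determine the system

$$H=\alpha\beta\,g+\big(\alpha(L-\beta)+1\big)F. \tag{5}$$

Start them at $(L,L,1)$, with $L$ a positive integer. At step $i\le L$ we have $\alpha_i=L!/(L-i)!$ and

$$H_i=(\alpha_iL+1)f_{t_i},\qquad t_i=\frac{\alpha_i\,i+1}{\alpha_iL+1}\in\Big[\frac iL,\frac{i+1}L\Big],\qquad t_L=1.$$

For $i>L$ we have $\alpha_i=0$ and $H_i=F$. Thus the homotopy stops at $F$ without any test. Define $z_0=\zeta$ and $z_{i+1}=\Phi^3_{H_i}(z_i)$, where the exponent denotes composition.

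Put
$$B_L=4\sqrt N\,L^{0.01},\qquad U_L=\frac{L}{1000\,d^2B_L^2}.$$
We call the path *$L$-regular* if $\|F\|,\|g\|\le B_L$ and

$$\frac{m(f_{t_i},\xi(t_i))^2}{|\ell(\xi(t_i))|}\le U_L,\qquad 0\le i\le L. \tag{6}$$

**Lemma 3** *Let $L\ge10$ and let $L'$ be an integer with $|L'-2L|\le3$. If the path is $L$-regular, then*

$$\operatorname{dist}(z_{L'},\xi(1))\le4^{-8^{L-3}},\qquad \|z_{L'}\|\ge\exp(-N^{4L'}).$$

*Proof* Take $B=B_L$ and $t_{-1}=0$. Let $\xi_i,m_i,\delta_i,\Gamma_i$ refer to $t_i$, and put $r_i=8Bm_i/L$.

We have $\|f_{t_i}-f_{t_{i-1}}\|\le4B/L$. By (6), Lemma 1 applies at $(f_{t_i},\xi_i)$ and gives $\operatorname{dist}(\xi_{i-1},\xi_i)\le r_i$ and $r_{i-1}\le2r_i$. Condition (6) also gives $2r_i\Gamma_i\le0.048<1/20$.

We claim that $\operatorname{dist}(z_i,\xi_i)\le2r_i$ for $0\le i\le L$. This is clear for $i=0$. If it holds for some $i<L$, each application of the corrector divides the distance by at least four. Hence $\operatorname{dist}(z_{i+1},\xi_i)\le r_i/2\le r_{i+1}$, and the claim follows for $i+1$.

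From $i=L$ onwards, the corrector for $F$ is applied at least $3(L-3)$ times. By Lemma 2, each application replaces the quantity $5\Gamma_L\operatorname{dist}(\cdot,\xi(1))\le1/4$ by at most its square. This proves the first bound.

By (6) and $m_i\ge1/(dB)$, we have $\delta_i\ge1000/L$ and $4m_i\le L$. The scalar factors in $H_i$ are at least one, so every application satisfies $\|\Phi(z)\|\ge L^{-n-1}\|z\|^p$. After $3L'$ applications,
$$\log\|z_{L'}\|\ge-(n+1)N^{3L'}\log L\ge-N^{4L'}.\qquad\square$$

## 3 Dynamics of the parameter

### 3.1 Real dynamics

On a logarithmic scale, $Q$ is governed by the real map

$$\varphi(\rho)=2\rho\quad(0<\rho<1),\qquad \varphi(\rho)=6-4\rho\quad(1<\rho<3/2).$$

We say that $\rho$ *escapes* if some iterate $\varphi^k(\rho)$ is defined and exceeds $3/2$.

**Lemma 4** *Almost every $\rho\in(0,3/2)$ escapes.*

*Proof* Both branches map onto $(0,2)$, with slopes $2$ and $-4$. The points whose first $k$ iterates stay in $(0,3/2)$ therefore have total length $\frac32(\frac34)^k$. Only countably many points land on $1$ or $3/2$. □

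### 3.2 Complex dynamics

**Theorem 1** *There is an open set $\mathcal G\subset\mathbb C^2$ of full measure with the following property. For $y\in\mathcal G$, all the values $Q^t(y)$ and $s_t=s(Q^t(y))$ are defined. Moreover, there are integers $b$ and $0<T_0<T_1<\cdots$, with $T_{j+1}=2T_j+b$, such that*

$$|s_t-\bar s_t|\le\exp(-2^{t/2})\qquad(t\ge T_0),$$

*where $\bar s_t=1$ if $t$ is one of the $T_j$, and $\bar s_t=0$ otherwise.*

*Proof* Write $Q^t(y)=(e_t,w_t)$. If $e_0\notin[-2,2]$, then $e_0=E+E^{-1}$ with $\kappa=\log|E|>0$. Thus $e_t=E^{2^t}+E^{-2^t}\ne0$ and $\log|e_t|=\kappa2^t+o(1)$, locally uniformly in $e_0$. Put

$$h_t(w)=16+\frac{w^4}{1+(w/e_t)^{12}},\qquad \rho_t=\frac{\log|w_t|}{\log|e_t|}.$$

Two estimates follow directly from the formula for $h_t$, as $t\to\infty$.

(a) $\rho_{t+1}=\varphi(\rho_t)+o(1)$, uniformly for $\rho_t$ in a compact subset of $(0,1)\cup(1,3/2)$.

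(b) For fixed $\eta>0$, if $\rho_t\ge3/2+\eta$, then $|w_{t+1}-16|\le2|e_t|^{-8\eta}$.

Let $h(w)=w^4+16$ and $\gamma=\lim4^{-i}\log h^i(16)>0$. Choose the integer $b_0$ for which $\rho^*=2^{b_0}\gamma/\kappa$ lies in $[1/4,1/2)$. By Lemma 4, $\rho^*$ escapes for almost every $e_0$. Fix such an $e_0$, and let $\varphi^{b_1}(\rho^*)>3/2$.

*Step 1: an orbit that comes close to 16 is synchronized.* We claim that there are $r,\eta>0$ and $t^*$, valid also in a neighborhood of $e_0$, with the following property. If $t\ge t^*$ and $|w_t-16|<r$, then for $t'=2t+b_0+b_1$ we have

$$\rho_j\le\tfrac32-\eta\quad(t\le j<t'),\qquad \rho_{t'}\ge\tfrac32+\eta,\qquad |w_{t'+1}-16|<r. \tag{7}$$

As long as $\rho_j\le3/4$, the ratio $|w_{j+1}|/|w_j|^4$ lies in $[1/2,2]$. So $G_i=4^{-i}\log|w_{t+i}|$ satisfies $|G_{i+1}-G_i|\le4^{-i}$. For fixed $i_0$, the value $G_{i_0}$ tends to $4^{-i_0}\log h^{i_0}(16)$ as $r\to0$ and $t\to\infty$. Choosing first $i_0$ and then $r$ and $t^*$, we make $G_i$ as close to $\gamma$ as we wish for all $i\ge i_0$ in this range.

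Now $\rho_{t+i}=2^{i-t}G_i/(\kappa+o(1))$. By induction, the bound $\rho_j\le3/4$ persists up to time $2t+b_0$, when $\rho_j$ is as close to $\rho^*$ as we wish. Applying (a) $b_1$ times and then (b) proves (7). No pole of $Q$ or $s$ is met on the way.

Property (7) can be applied again at time $t'+1$, and so on. The resulting times $t'$ satisfy $T_{j+1}=2T_j+b$ with $b=b_0+b_1+2$. Since $|w_t^2/e_t^3|=|e_t|^{2\rho_t-3}$, we get $|s_t-\bar s_t|\le2|e_t|^{-2\eta}$. This gives the stated estimate after finitely many $T_j$ are discarded.

Reaching the disc $|w-16|<r$ at some time $t\ge t^*$, with $Q$ and $s$ defined until then, is an open condition. Let $\mathcal G$ be the union of the open sets obtained in this way for the various $e_0$.

*Step 2: almost every orbit comes close to 16.* Keep $e_0$ fixed. Let $S_t$ be the set of points of the Riemann sphere whose orbit under $h_t,h_{t+1},\dots$, including the point itself, avoids the disc $|w-16|<r$. Then $h_t(S_t)\subset S_{t+1}$.

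By (b), for large $t$ the set $S_t$ lies in $|w|\le|e_t|^{8/5}$. Let $\nu$ be the measure with density $\max(1,|w|)^{-2}$ with respect to area. It follows that $\nu(S_t)=O(2^t)$.

Let $w'\in S_{t+1}$, so that $0<|w'-16|=o(|e_t|^4)$. Its preimages are the twelve solutions of

$$w^4=(w'-16)(1+X),\qquad X=(w/e_t)^{12}.$$

For large $t$, the left side dominates whenever $10^{-3}\le|X|\le10^3$. By Rouché's theorem, four solutions have $|X|<10^{-3}$ and eight have $|X|>10^3$. The quantity

$$\frac{w\,h_t'(w)}{w'-16}=4-\frac{12X}{1+X}$$

has modulus at least $3.98$ at the first four solutions and at least $7.98$ at the others. For Borel sets $Y\subset S_{t+1}$, a change of variables now gives

$$\nu(h_t^{-1}Y)\le\Big(\frac4{3.98^2}+\frac8{7.98^2}\Big)\int_Y\frac{\max(1,|w'|)^2}{|w'-16|^2}\,d\nu(w').$$

Let $\mathcal A=\{8<|w|<1600\}$. The integrand is at most $0.99^{-2}$ outside $\mathcal A$, and at most $(1600/r)^2$ on $S_{t+1}\cap\mathcal A$. Thus $\nu(h_t^{-1}Y)\le0.4\,\nu(Y)$ if $Y$ misses $\mathcal A$, and

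$$\nu(S_t)\le0.4\,\nu(S_{t+1})+C_r\,\nu(S_{t+1}\cap\mathcal A).$$

For fixed $i$ and large $t$, the next $i$ iterates of every point of $\mathcal A$ have modulus above $1600$. Hence $\nu(S_{t+1}\cap\mathcal A)\le0.4^i\,\nu(S_{t+1+i})$.

Choose $i$ with $2C_r\,0.8^i<0.1$. For $t_1$ large, the finite number $W=\sup_{t\ge t_1}2^{-t}\nu(S_t)$ then satisfies $W\le0.9\,W$. Therefore $S_t$ is a null set for $t\ge t_1$.

Each $h_t$ is a nonconstant rational function, so preimages of null sets are null. Only countably many $w_0$ lead to a pole of $Q$ or $s$. Thus $(e_0,w_0)\in\mathcal G$ for almost every $w_0$, and Fubini's theorem completes the proof. □

### 3.3 The method in Banach spaces

The pulses are accurate enough to erase any initial data, even when $P$ has divergent orbits.

**Theorem 2** *Let $V,W$ be complex Banach spaces. Let $P:V\to V$, $I:\mathbb C\to V$ and $O:V\to W$ be continuous polynomial maps of degree at most $\Delta$, where $\Delta\ge4$, and put $q=135\lceil\log_2\Delta\rceil$.*

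*Run (3) from $y_0\in\mathcal G$ and any $u_0=(i_0,v_0,x_0)$. Let $R_0\ge3$ bound the maximum norm of $u_0$, and also the three maps on the closed unit balls.*

*There are integers $L_j$, depending only on $y_0$ and $q$, with $|L_{j+1}-2L_j|\le3$, such that the following holds. For every*

$$k\ge k^*:=C(y_0)+\log\log R_0$$

*there is an index $j$ with $k/9\le L_j\le k/3$ and*

$$\big\|x_k-O\big(P^{L_{j+1}}(I(L_j))\big)\big\|\le\exp(-\Delta^{4k}). \tag{8}$$

*The constant $C(y_0)$ depends only on $y_0$.*

*Proof* Put $k_j=\lfloor T_j/q\rfloor$ and $L_j=k_j-k_{j-1}-1$. The gaps $T_j-T_{j-1}$ double exactly, so $|L_{j+1}-2L_j|\le3$. Also $|k_{j+1}-2k_j|\le|b|+2$.

Given $k$, choose $j$ with $k_{j+1}<k\le k_{j+2}$. If $k$ exceeds a constant depending only on $y_0$, then $k_{j-1}\ge k/9$ and $k/9\le L_j\le k/3$. For $l\ge k_{j-1}$, each block $[ql,ql+q)$ then contains at most one pulse. Theorem 1 gives

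$$|\theta_l-\bar\theta_l|\le\exp(-2^{ql/3})\le\exp(-\Delta^{5k}), \tag{9}$$

where $\bar\theta_l=1$ if $l$ belongs to the sequence $k_0,k_1,\dots$, and $\bar\theta_l=0$ otherwise.

Write the last three lines of (3) as $u_{l+1}=\Psi(\theta_l,u_l)$. The maximum principle on complex lines gives $\|P(v)\|\le R_0\max(1,\|v\|)^\Delta$, and likewise for $I$ and $O$. Hence

$$\|\Psi(\theta,u)\|\le(1+2|\theta|)R^{\Delta+1}\qquad\text{if }R\ge\max(R_0,\|u\|). \tag{10}$$

Let $\bar u_l$ agree with $u_l$ up to time $k_{j-1}$, and evolve with $\bar\theta_l$ from then on. The sequence $s_t$ is bounded, so $1+2|\theta_l|$ and $1+2|\bar\theta_l|$ are at most $cq$, with $c=c(y_0)$. By (10), both orbits are bounded up to time $k$ by

$$\exp\big((\Delta+1)^k\log(cqR_0)\big)\le\exp(\Delta^{2k})=:R.$$

This inequality holds for $k\ge k^*$, because $\Delta^2/(\Delta+1)\ge\max(3,\Delta/2)$.

By (10) and Cauchy's estimate, $\Psi$ is Lipschitz with constant $R^{3\Delta}$ on the set $|\theta|\le2$, $\|u\|\le R$. Together with (9), this yields

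$$\|u_k-\bar u_k\|\le\exp\big(3k\Delta^{2k+1}-\Delta^{5k}\big)\le\exp(-\Delta^{4k}).$$

Finally we compute $\bar x_k$. The pulse at $k_{j-1}$ sets $\bar i=0$. The pulse at $k_j$ finds $\bar i=L_j$ and sets $\bar v=I(L_j)$. The pulse at $k_{j+1}$ finds $\bar v=P^{L_{j+1}}(I(L_j))$ and copies $O(\bar v)$ into $\bar x$, where it stays until time $k_{j+2}$. This proves (8). □

## 4 General convergence of the method

We call $f\in\mathcal H$ *Gaussian with mean $\bar f$ and variance $\sigma^2$* if its density is proportional to $\exp(-\|f-\bar f\|^2/\sigma^2)$. It is *standard* if $\bar f=0$ and $\sigma=1$.

The parameter vector $\omega$ consists of the following independent data.

- Two pairs $(g^\nu,\zeta^\nu)$, $\nu=1,2$, where $g^\nu$ is a standard Gaussian system and $\zeta^\nu$ is uniform among its zeros.
- Two linear forms $\ell^\nu$, uniform on the unit sphere.
- Standard complex Gaussian vectors $a\in\mathbb C^{n+1}$ and $c\in\mathbb C^n$, and a standard Gaussian linear form $\lambda$ on $\mathbb C^{n+1}$.
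- A number $\tau_0$, uniform in $[1/4,1/2]$.

The pairs can be sampled in polynomial time without solving any nonlinear system [9].

For $v=(z^1,z^2,L,\beta,\alpha,\tau,\varepsilon)\in\mathbb C^{2n+7}$ we define

$$\begin{aligned}
I(L)&=\big(\zeta^1,\zeta^2,L,L,1,\tau_0,\tfrac12\big),\\
P(v)&=\big(\Phi^3_{H^1}(z^1),\ \Phi^3_{H^2}(z^2),\ L,\ \beta-1,\ \alpha\beta,\ \tau^2,\ \varepsilon^{N^5}\big).
\end{aligned}$$

Here $H^\nu$ is (5) with $g=g^\nu$, and its corrector uses $\ell^\nu$. To define the output map, put

$$Z^\nu=z^\nu+\varepsilon a,\qquad \eta^\nu=\frac{Z^\nu}{\lambda(Z^\nu)},\qquad R=\sum_{i=1}^nc_iF_i(\eta^1),$$

$$O(v)=\lambda(Z^1)^d\,\lambda(Z^2)\,\big(\tau\eta^1+R\,\eta^2\big). \tag{11}$$

The denominators cancel, so $O$ is a polynomial. Formula (11) returns essentially the end of the first path when its residual is small, and the end of the second path otherwise. The second path is needed only to make the mean number of steps finite.

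The three maps have degree at most $\Delta=N^6$, and we take $q$ as in Theorem 2. A system and its derivative can be evaluated in $O(nN)$ operations. Determinants and adjugates cost $O(n^4)$ operations without division [18], and $q=O(\log N)$. So one step of (3) costs $O(N^2)$ operations. The only divisions are those in (2), which do not involve $F$.

Let $L$ and $L'$ be positive integers with $|L'-2L|\le3$, and let $v=P^{L'}(I(L))$. Its last two coordinates are

$$\tau=\tau_0^{\,2^{L'}},\qquad \varepsilon=2^{-N^{5L'}}.$$

Suppose that all systems on the segments from $g^\nu$ to $F$ have only simple zeros, and let $\xi^\nu(t)$ be the two paths. We use the following assumptions.

**(A1)** $\|F\|\le B_L$. The norms $\|a\|,\|c\|,\|\lambda\|$ are at most $2^L$, and $m(F,\xi)\le2^L$ for every zero $\xi$ of $F$.

**(A2)** At least one of the two paths is $L$-regular.

**(A3)** $\|Z^\nu\|\ge2^{-L}\varepsilon$ and $|\lambda(Z^\nu)|\ge2^{-L}\|Z^\nu\|$ for $\nu=1,2$.

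**(A4)** If the first path is not $L$-regular, then $|R|\ge2^{-L}\|F(\eta^1)\|$ and $|R|/\tau\notin[\exp(-2^L),\exp(2^L)]$.

**Lemma 5** *There is an absolute constant $L^*\ge10$ with the following property. If $L\ge\max(L^*,N)$ and (A1)–(A4) hold, then $F$ has a zero $\xi$ such that every $x$ with $\|x-O(v)\|\le\exp(-\Delta^{12L})$ is nonzero and satisfies*

$$d^{3/2}\mu(F,\xi)\operatorname{dist}(x,\xi)\le\exp(-2^{0.9L}).$$

*If the first path is $L$-regular, one may take $\xi=\xi^1(1)$.*

*Proof* Throughout, we use that $d\le N\le L$ and that $L$ is large. By (A1) and (A3),
$$2^{-L}\le\|\eta^\nu\|\le2^L .$$

If path $\nu$ is $L$-regular, Lemma 3 gives $\varepsilon\|a\|/\|z^\nu\|\le4^{-8^{L-3}}$. Therefore

$$\operatorname{dist}(\eta^\nu,\xi^\nu(1))\le3\cdot4^{-8^{L-3}}. \tag{12}$$

By (A4), there are three cases.

*Case 1: the first path is $L$-regular.* By (4) and (12),
$$|R|\le2^L\,2^{dL}\,dB_L\cdot3\cdot4^{-8^{L-3}}<\tau\exp(-2^L),$$
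because $\tau\ge4^{-2^{2L+3}}$.

*Case 2: it is not $L$-regular, and $|R|<\tau\exp(-2^L)$.* Let $z=\eta^1/\|\eta^1\|$. By (A4) and $\tau\le2^{-2^{2L-3}}$,
$$\|F(z)\|\le2^{dL}2^L\tau\le\exp(-2^{L+1}).$$
The point $z$ is a zero of the system $\tilde F_i=F_i-F_i(z)\langle\cdot,z\rangle^{d_i}$, and $\|\tilde F-F\|=\|F(z)\|$.

By (A1), Lemma 1 with $B=B_L+1$ applies to all $D$ zeros of $F$. Paths of simple zeros cannot merge, so we obtain $D$ distinct simple zeros of $\tilde F$. By Bézout's inequality [19, Example 12.3.1], the zero set of $\tilde F$ has at most $D$ irreducible components. Thus $z$ is one of these zeros, and $\eta^1$ lies within $\exp(-2^L)$ of a zero of $F$.

*Case 3: it is not $L$-regular, and $|R|>\tau\exp(2^L)$.* By (A2), inequality (12) holds for $\nu=2$.

In every case, one term of $\tau\eta^1+R\eta^2$ lies within angle $\exp(-2^L)$ of a zero $\xi$. That term has norm at least $2^{-L}\tau$, and the other is at most $4^L\exp(-2^L)$ times as large. Hence

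$$\operatorname{dist}(O(v),\xi)\le\exp(-2^{L-1}),\qquad \|O(v)\|\ge(4^{-L}\varepsilon)^{d+1}\,2^{-L-1}\tau\ge\exp(-\Delta^{3L}).$$

It follows that $x\ne0$ and $\operatorname{dist}(x,\xi)\le2\exp(-2^{L-1})$. Since $d^{3/2}\mu(F,\xi)\le d^2B_L2^L$, the lemma is proved. □

Let $\Omega_\omega$ be the set of systems $F$ such that, for $\nu=1,2$:

- every system on the segment from $g^\nu$ to $F$ has only simple zeros;
- $\ell^\nu(\xi^\nu(t))\ne0$ for $0\le t\le1$;
- $\lambda(\xi^\nu(1))\ne0$.

**Theorem 3** *The set $\Omega_\omega$ is open, and it has full measure for almost every $\omega$. Each system with only simple zeros belongs to $\Omega_\omega$ for almost every $\omega$.*

*If $F\in\Omega_\omega$, $y_0\in\mathcal G$ and $u_0\in\mathbb C^{3n+9}$ is arbitrary, then method (3) is well defined and*

$$\operatorname{dist}(x_k,\xi^1(1))\le\exp(-2^{k/10})$$

*for all large $k$. In particular, for almost every $\omega$ the method is generally convergent.*

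*Proof* Openness follows from the implicit function theorem and the compactness of $[0,1]$.

The systems with a zero that is not simple form a proper algebraic subset $\Sigma$ of $\mathcal H$. If $F\notin\Sigma$, the systems $g$ whose segment to $F$ meets $\Sigma$ form a semialgebraic set of real dimension at most $2N-1$. The linear forms that vanish somewhere on a given smooth arc of $\mathbb P^n$ make up a real one-parameter family of complex hyperplanes, which is a null set. Thus $F\in\Omega_\omega$ for almost every $\omega$, and Fubini's theorem gives the first assertion.

Now let $F\in\Omega_\omega$. The left side of (6) is bounded along both paths, while $B_L$ and $U_L$ tend to infinity. So both paths are $L$-regular for large $L$, which gives (A2) and (A4). Assumption (A1) is clear for large $L$. Assumption (A3) follows from Lemma 3, from (12), and from $\lambda(\xi^\nu(1))\ne0$.

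We may therefore apply Theorem 2 and then Lemma 5, with $L=L_j$ and $L'=L_{j+1}$. The error in (8) is admissible because $k\ge3L$. The stated rate follows from $k\le9L$ and $\mu\ge1$. □

Replacing the map by its $r$th iterate gives R-order at least $2^{r/10}$, so every order of convergence is available.

## 5 Average number of iterations

Let $K=K(F,\omega;y_0,u_0)$ be the least integer $K\ge20$ such that, for every $k\ge K$, some simple zero $\xi$ of $F$ satisfies

$$d^{3/2}\mu(F,\xi)\operatorname{dist}(x_k,\xi)\le\exp(-2^{k/10}).$$

All the outputs from time $K$ onwards are then approximate zeros. The zero $\xi$ may depend on $k$, although by Theorem 3 it is almost surely constant for large $k$.

In this section $C$ denotes absolute constants. The system $F$ is Gaussian and independent of $\omega$, with mean $\bar F$ and variance $\sigma^2$, where

$$\|\bar F\|\le\sqrt N,\qquad 0<\sigma\le1. \tag{13}$$

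The choice $\bar F=0$, $\sigma=1$ is the setting of Smale's problem.

**Lemma 6** *Let $f$ be Gaussian with any mean and with variance $s^2\le1$. Let $\xi$ be uniform among its zeros, and let $\ell$ be an independent uniform unit linear form. For $U>0$,*

$$\mathbb P\big(m(f,\xi)>U\big)\le\frac{n^3}{s^4U^4},\qquad 
\mathbb P\Big(\frac{m(f,\xi)^2}{|\ell(\xi)|}>U\Big)\le\frac{100\,n^4}{s^4U^{1.98}}.$$

*Proof* For a unit vector $z$, let $A_z=f'(z)|_{z^\perp}$, and let $\psi(z)$ be the density of $f(z)$ at $0$.

Choose unitary coordinates in which $z=(1,0,\dots,0)$. Then $f_i(z)$ and the $i$th row of $A_z$ are the coefficients of $z_0^{d_i}$ and of the monomials $z_0^{d_i-1}z_j$. So the entries of $A_z$ are independent of each other and of $f(z)$, and those in row $i$ are Gaussian with variance $d_is^2\ge s^2$.

The Kac–Rice formula, which here is the coarea formula on the solution variety [10, 17], gives

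$$D\,\mathbb P(m>U)=\int_{\mathbb P^n}\psi(z)\,\mathbb E\big[|\det A_z|^2\,;\,\|A_z^{-1}\|>U\big]\,dz.$$

Without the restriction on $A_z$, the integral equals $D$.

Let $W_i$ be the distance from row $i$ to the span of the other rows. Since $\|A_z^{-1}\|^2\le\sum W_i^{-2}$, the restriction forces $W_i<r:=\sqrt n/U$ for some $i$. Given the other rows, $|\det A_z|$ is a constant multiple of $W_i$, and $W_i$ is the modulus of a complex Gaussian variable of variance at least $s^2$. Thus, conditionally,

$$\mathbb E[W_i^2\,;\,W_i<r]\le\frac{r^4}{2s^2}\le\frac{r^4}{2s^4}\,\mathbb E\,W_i^2.$$

Summing over $i$ proves the first bound.

The variable $\delta^2=|\ell(\xi)|^2$ is independent of $(f,\xi)$, and its density on $[0,1]$ is $n(1-t)^{n-1}\le n$. With $A=n^3s^{-4}U^{-2}$, the second probability is therefore at most

$$\mathbb E\min(1,A\delta^{-2})\le A^{0.99}\,\mathbb E\,\delta^{-1.98}\le100\,nA^{0.99}.\qquad\square$$

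For a single path, summing this bound over the $L+1$ nodes gives an exponent too weak for a finite mean. The next lemma uses the independence of the two paths away from their common endpoint.

**Lemma 7** *Let $L\ge\max(L^*,N)$ and $|L'-2L|\le3$. The probability that one of (A1)–(A4) fails is at most $CN^{12}\sigma^{-4}L^{-1.04}$.*

*Proof* A standard Gaussian system $G$ satisfies $\mathbb E\exp(\|G\|^2/2)=2^N$. Hence each of $\|F\|,\|g^1\|,\|g^2\|$ exceeds $B_L$ with probability at most $\exp(-L^{0.02})\le CL^{-2}$.

*Assumption (A1).* Each of $\|a\|,\|c\|,\|\lambda\|$ exceeds $2^L$ with probability at most $(n+1)4^{-L}$. By Lemma 6 and $D\le2^L$, some zero of $F$ has $m>2^L$ with probability at most $n^3\sigma^{-4}8^{-L}$.

*Assumption (A2).* Continuation is almost surely a bijection between the zeros of $g^\nu$ and those of $f_t$. So, given $F$ and $g^\nu$, the point $\xi^\nu(t)$ is uniform among the zeros of $f_t$.

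We have $U_L=L^{0.98}/(16000\,d^2N)$ and $nd\le N$. If $f_{t_i}$ has variance $s^2$, Lemma 6 shows that (6) fails at that node with probability at most

$$CN^6s^{-4}L^{-1.94}. \tag{14}$$

First consider the nodes with $1-t_i\ge L^{-0.1}$, and condition on $F$. Then $f_{t_i}$ is Gaussian with $s=1-t_i$. By (14), a given path fails at one of these nodes with conditional probability at most $CN^6L^{-0.54}$. The two paths are independent given $F$, so both fail there with probability at most $CN^{12}L^{-1.08}$.

At most $L^{0.9}+2$ nodes remain. Without conditioning, $f_t$ has variance $(1-t)^2+t^2\sigma^2\in[\sigma^2/2,1]$. By (14), the probability that either path fails at one of these nodes is at most $CN^6\sigma^{-4}L^{-1.04}$.

*Assumption (A3).* For a standard complex Gaussian $W$ and any $w\in\mathbb C$, we have $\mathbb P(|W+w|<r)\le r^2$. The vectors $z^\nu$ do not depend on $a$, and the vectors $Z^\nu$ do not depend on $\lambda$. So each of the four inequalities fails with probability at most $4^{-L}$.

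*Assumption (A4).* The vector $\eta^1$ does not depend on $c$, so the first inequality fails with probability at most $4^{-L}$. The number $R$ does not depend on $\tau_0$. Failure of the second condition confines $\log\tau_0$ to an interval of length $2^{1+L-L'}\le2^{4-L}$. The density of $\log\tau_0$ is at most $2$, so this has probability at most $2^{5-L}$.

Adding these bounds proves the lemma. □

**Theorem 4** *Let $F$ be Gaussian as in (13), and let $\omega$ be drawn independently as in Sect. 4. For every $y_0\in\mathcal G$ and every $u_0\in\mathbb C^{3n+9}$,*

$$\mathbb E_{F,\omega}\,K\le CN^{12}\sigma^{-4}+C(y_0)+\log\log(3+\|u_0\|).$$

*Here $C$ is an absolute constant, and neither $\mathcal G$ nor $C(y_0)$ depends on $n$ or on the degrees. Each step costs $O(N^2)$ arithmetic operations.*

*Proof* The maps $P,I,O$ are computed from the coefficients of $F$ and from $\omega$ by $O(N^2)$ additions, subtractions and multiplications. Each operation at most squares a common bound, taken at least $2$, for the numbers involved. So in Theorem 2 we can take

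$$k^*\le C(y_0)+\log\log(3+\|u_0\|)+CN^2+\log\log(3+\|F\|+\|\omega\|).$$

The last term has mean $O(N)$.

Put $L_{\min}=\max(L^*,N)$. Call an index $j$ *bad* if $L_j\ge L_{\min}$ and one of (A1)–(A4) fails for $(L,L')=(L_j,L_{j+1})$. Theorem 2 and Lemma 5 give

$$K\le k^*+9L_{\min}+21+\sum_{j\ \text{bad}}9L_j.$$

The integers $L_j$ depend only on $y_0$ and $N$, so Lemma 7 applies to each of them. Therefore

$$\mathbb E\sum_{j\ \text{bad}}L_j\le CN^{12}\sigma^{-4}\sum_{L_j\ge L_{\min}}L_j^{-0.04}.$$

In this range $L_{j+1}\ge2L_j-3\ge1.5\,L_j$, so the last sum is bounded by an absolute constant. □

Fix the degrees, the starting point and the law of $F$. By Markov's inequality, with probability at least one half the drawn $\omega$ defines a single deterministic rational map that is generally convergent and has $\mathbb E_FK$ at most twice the bound of Theorem 4.

## 6 Examples

The following examples illustrate the results and are not used in the proofs.

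**Example 1** Start the clock at $y=(24,16)$. Then $(e_1,w_1)\approx(574,\,65051)$ and $w_2\approx16+4\cdot10^{-6}$. The values $\rho_2,\dots,\rho_5$ are approximately $0.218$, $0.436$, $0.873$ and $1.746$, after which $w$ returns close to $16$. The pulses occur at $t=1,5,13,29,\dots$, following the rule $T_{j+1}=2T_j+3$.

**Example 2** For one equation in one unknown, the method has $14$ variables whatever the degree. In particular, Theorem 3 covers the polynomials of degree at least four, for which no method in one variable is generally convergent [3].

**Example 3** Theorem 2 also applies in infinite dimension. In the complex space $C[0,1]$, consider the Hammerstein equation of [1] with a forcing term:

$$v(s)=h(s)+5\int_0^1 s\,t\,v(t)^3\,dt,\qquad \|h\|\le\tfrac15.$$

Let $P(v)$ be the right side, let $I=0$, and let $O$ be the identity. The map $P$ is a contraction of the ball of radius $1/4$, but its iterates diverge from large positive functions. By Theorem 2, method (3) converges to the solution in that ball for every $y_0\in\mathcal G$ and all initial functions.

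**Example 4** The limit need not be algebraic in the data. For $a\in\mathbb C$, take

$$I(L)=(2L,1,1),\qquad P(r,A,B)=\big(r,\,rA,\,(r+a)B\big),\qquad O(r,A,B)=(A,B).$$

The quotient $B/A$ of the ideal output in (8) is $(1+a/(2L_j))^{L_{j+1}}$. Thus a rational iteration with integer coefficients computes $\exp(a)$, for every $a$, from almost every starting point.

## 7 Conclusions

We have constructed a parametric family of purely iterative methods for complex polynomial systems, in $3n+11$ variables. Almost every member is generally convergent. For Gaussian systems and randomly drawn parameters, the mean cost of reaching approximate zeros is polynomial in the size of the input, apart from a term that depends on the starting point. With linearly many auxiliary variables, McMullen's obstruction therefore rules out neither general convergence nor polynomial average cost.

The local analysis needs only a Lipschitz condition on the first derivative. The global behavior comes from the parameter $\theta_k$, whose dynamics does not depend on the equation.

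The method is not intended for floating point use, since its auxiliary variables become doubly exponentially large or small. The exponent $12$ has not been optimized. We leave open whether polynomial average cost is possible without auxiliary variables, and whether a rational iteration can attain the nearly linear cost of [12].
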